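# Nearly Sharp Rates for Tikhonov Support Estimation with a Class of Completely Regular Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the Tikhonov-regularized spectral estimator of De Vito, Rosasco and Toigo can recover a support in $\mathbb R^d$, $d\ge2$, from $n$ samples. We consider completely regular, translation invariant kernels whose spectral density is comparable to $e^{-\omega(|\xi|)}$, for a weight $\omega$ of regular growth. The distributions are supported on smooth domains, where they dominate a multiple of the Lebesgue measure. For each such kernel we determine the best worst-case Hausdorff rate up to logarithmic factors. It is $n^{-1/d}$ for the Laplacian kernel and $n^{-(1+\beta)/(d+\beta)}$ for $\omega(t)=t^\beta$, $0<\beta<1$. One kernel of the class reaches the minimax rate $n^{-2/(d+1)}$. Within the class, and for widths between $n^{-1/d}$ and $1$, any polynomial gain over $n^{-1/d}$ requires a regularization parameter that is exponentially small in a power of $n$. The lower bound holds for a single distribution on the unit ball, which has no density, even when an oracle tunes the parameters.

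## 1 Introduction

This paper is about the limits of spectral regularization as a way to estimate the support $X_\rho$ of a probability distribution $\rho$. De Vito, Rosasco and Toigo [1] proposed to estimate $X_\rho$ by a level set of a function computed from the regularized kernel matrix. They introduced completely regular kernels, proved universal consistency for them, and left learning rates as an open question. Their later paper [2] proves Hausdorff consistency with a data-driven offset, and bounds the uniform error of the estimated function under a source condition. Consistency for kernel PCA is proved in [3]. The closest geometric rate we know concerns the polynomial analogue of the method, the empirical Christoffel function. For smooth domains and densities bounded below, Vu, Bachoc and Pauwels [4] obtain Hausdorff rates arbitrarily close to $n^{-1/(d+2)}$.

Geometric estimators do better on such domains. A union of small balls around the data [5] has error of order $(\log n/n)^{1/d}$ [6]. The $r$-convex hull has error of order $(\log n/n)^{2/(d+1)}$ [7], which is minimax optimal up to logarithms [8]. It is therefore natural to ask whether a completely regular kernel can do better than a union of balls, and how much regularization it can afford while doing so.

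We answer both questions for Tikhonov regularization and the translation invariant kernels of Assumption 1 below. To each of these kernels we associate an explicit sequence $m_n$. Ignoring logarithmic factors, the results are as follows.

- **A lower bound.** For one fixed distribution on the unit ball, the Hausdorff error is at least
$$\big(n\,m^{d-1}\big)^{-1/d},\qquad m=\min\{m_n,\ \log(1/\lambda)\}.$$
This holds simultaneously for all small regularization parameters $\lambda$, all offsets, and all widths in $[n^{-1/d},1]$. In particular, with the values of $\lambda$ allowed in [1, 2], none of these estimators improves on the exponent of the union of balls.

- **A matching upper bound.** With $\log(1/\lambda)=O(m_n)$, the error on smooth domains is at most $(n\,m_n^{d-1})^{-1/d}$, provided $\rho$ dominates a multiple of the Lebesgue measure on its support. Every exponent between $1/d$ and $2/(d+1)$, both included, is the exact exponent of some completely regular kernel. The same estimators are consistent for all compactly supported distributions.

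Several ingredients come from earlier work. The variational formula of Section 3 identifies the estimator with the regularized Christoffel function of [9]. Chebyshev "needle" polynomials are used to bound Christoffel functions off the support in [10, 4]. Norming sets are a standard tool of scattered data approximation [11], and Kroó [12] builds them on smooth domains by combining Markov and tangential Bernstein inequalities. Bounds on kernel interpolation residuals inside the sampled region are classical for Sobolev kernels [11], and appear in [14] for Gevrey kernels. The conflict between stability and accuracy in our lower bound is similar in spirit to the theorem of Platte, Trefethen and Kuijlaars on equispaced samples [13].

Section 2 introduces the kernels and Section 3 the estimator. Section 4 states the two theorems, and Section 5 works out examples. The proofs are in the supplementary material at the end.

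## 2 A class of completely regular kernels

Throughout, $d\ge2$. Given an even probability density $w$ on $\mathbb R^d$ and a width $\sigma>0$, let
$$K(x,y)=\int e^{i\xi\cdot(x-y)/\sigma}\,w(\xi)\,d\xi .$$
Then $K(x,x)=1$. The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$ with
$$\|f\|^2=\int\frac{|\hat f(\xi)|^2}{\sigma^dw(\sigma\xi)}\,d\xi<\infty .$$

**Assumption 1.** There is a continuous non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $w(\xi)e^{\omega(|\xi|)}$ is bounded above and below by positive constants. Moreover, on some half-line $[t_0,\infty)$ with $t_0\ge1$,

- (a) $\omega(t)$ is a convex function of $\log t$;
- (b) $\omega(t)/t$ is non-increasing;
- (c) $\int_{t_0}^\infty\omega(t)\,t^{-2}\,dt<\infty$.

Conditions (a) and (b) ask that $\omega$ grow regularly. Condition (c) is the classical non-quasianalyticity condition, and it is the source of complete regularity.

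**Proposition 1.** *Under Assumption 1, for every closed set $S\subset\mathbb R^d$ and every $z\notin S$, some $f\in\mathcal H$ vanishes on $S$ but not at $z$. Hence $\mathcal H$ is completely regular.*

The rates depend on the kernel through the following quantities. For large $n$, define $R_n$, $m_n$ and $\varepsilon_n$ by
$$R_n^d\,\omega(R_n)=n,\qquad m_n=\omega(R_n),\qquad \varepsilon_n=\frac1{R_nm_n}=\big(n\,m_n^{d-1}\big)^{-1/d}. \tag{1}$$
We also write $\nu(t)=t^de^{-\omega(t)}$.

## 3 The spectral estimator

Let $x_1,\dots,x_n$ be drawn independently from $\rho$. Put $K_x=K(\cdot,x)$ and $T_n=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. For $\lambda>0$ and an offset $\tau\ge0$, the Tikhonov estimator of [1] is
$$F_n(x)=\big\langle (T_n+\lambda I)^{-1}T_nK_x,K_x\big\rangle,\qquad X_n=\{x\in\mathbb R^d: F_n(x)\ge1-\tau\}.$$

### 3.1 A variational characterization

Set $v=1-F_n$ and
$$E(f)=\big\langle(I+T_n/\lambda)f,f\big\rangle=\|f\|^2+\frac1{n\lambda}\sum_{i=1}^nf(x_i)^2 .$$
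Since $v(x)=\langle(I+T_n/\lambda)^{-1}K_x,K_x\rangle$, the Cauchy–Schwarz inequality for the form $E$ gives
$$v(x)=\max_{f\in\mathcal H,\ f\ne0}\frac{f(x)^2}{E(f)},\qquad X_n=\{v\le\tau\}. \tag{2}$$
Thus a point is rejected exactly when some function of moderate norm is large there and small on the data.

### 3.2 Smooth supports

We measure errors by the Hausdorff distance $d_H$ of the Euclidean metric, so that different kernels can be compared. By convention $d_H(\emptyset,S)=\infty$.

**Definition 1.** A compact set $S$ is *$r$-regular* if it has the following two properties.

- It is a union of closed balls of radius $r$.
- If $0<\operatorname{dist}(z,S)<r$ and $x\in S$ is nearest to $z$, then the open ball with center $x+r\frac{z-x}{|z-x|}$ and radius $r$ does not meet $S$.

For $r,p>0$, let $\mathcal P(r,p)$ be the set of distributions $\rho$ such that $X_\rho$ is $r$-regular and $\rho(U)\ge p\operatorname{vol}(U)$ for all Borel sets $U\subset X_\rho$.

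This is the usual rolling ball condition. Every compact domain with $C^2$ boundary satisfies it for some $r$. As in [1], we do not require $\rho$ to have a density.

## 4 Theoretical analysis: lower and upper bounds

Let $B$ be the closed unit ball, $e_1$ a unit vector, and $J$ the segment from $0$ to $e_1$. Define
$$\rho^*=\tfrac13\big(\operatorname{Unif}(B)+\operatorname{Unif}(J)+\delta_{e_1}\big).$$
Its support is $B$, and it belongs to $\mathcal P(r,p)$ whenever $r\le1$ and $p\le1/(3\operatorname{vol}B)$.

**Theorem 1.** *Under Assumption 1 there are $\lambda_0\in(0,1/e]$ and $n_0$ with the following property. Let $n\ge n_0$ and draw the sample from $\rho^*$. With probability at least $1-n^{-2}$, simultaneously for all $\sigma\in[n^{-1/d},1]$, $\lambda\in(0,\lambda_0]$ and $\tau\ge0$,*
$$d_H(X_n,B)\ \ge\ (\log n)^{-6}\,\big(n\,m^{d-1}\big)^{-1/d},\qquad m=\min\{m_n,\log(1/\lambda)\}.$$

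Three consequences are worth noting. First, the bound covers every rule that selects the three parameters in these ranges, including rules that know $\rho^*$. None achieves an error below $\varepsilon_n(\log n)^{-6}$.

Second, suppose $\lambda\ge n^{-a}$ for a fixed $a$. This includes the condition $\lambda\gtrsim(\log n)/\sqrt n$ of [1, 2]. Then the error is at least a constant times $n^{-1/d}(\log n)^{-7}$.

Third, an error of at most $n^{-1/d-\delta}$ forces
$$\log(1/\lambda)\ \ge\ n^{\delta d/(d-1)}(\log n)^{-12}. \tag{3}$$

The next result shows that the rate $\varepsilon_n$ is attained.

**Theorem 2.** *Under Assumption 1, choose*
$$\sigma=1,\qquad \lambda=\frac1n\,\nu\Big(\frac{R_n}{\log n}\Big),\qquad \tau=\lambda\,n\log n .$$
*There is a constant $A$, depending only on $d$ and $\omega$, for which the following hold.*

*(i) For all large $n$ and every sample, $X_n$ contains the sample and lies within distance $(\log n)^A/R_n$ of it. Hence $d_H(X_n,X_\rho)\to0$ almost surely for every compactly supported $\rho$.*

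*(ii) Fix $r,p>0$. For all large $n$ and every $\rho\in\mathcal P(r,p)$, with probability at least $1-n^{-2}$,*
$$X_\rho\subset X_n\qquad\text{and}\qquad d_H(X_n,X_\rho)\le(\log n)^A\,\varepsilon_n .$$

Two remarks complete the picture. First, the parameters do not depend on $r$ or $p$, and they satisfy $\log(1/\lambda)=O(m_n)$. By Theorem 1, both the error and the value of $\log(1/\lambda)$ needed to reach it are optimal up to powers of $\log n$.

Second, the rate has an informal explanation. At the level $\tau\approx\nu(R)$, the functions in (2) behave like functions of bandwidth $R$ whose values range over $k=\omega(R)$ orders of magnitude. If such a function is small on a domain, it varies on the scale $1/R$ along the boundary, but it can rise on the scale $1/(Rk)$ across it. The sample must therefore meet boundary cells of volume $1/(R^dk)$, which leads to (1).

## 5 Examples

Each of the following weights satisfies Assumption 1. The last two columns are given up to logarithmic factors.

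| Kernel | $\omega(t)$ for large $t$ | Optimal error $\varepsilon_n$ | $m_n$ |
|---|---|---|---|
| Laplacian, Matérn | $\mu\log(1+t)$, $\mu>d$ | $n^{-1/d}$ | $1$ |
| Gevrey | $t^\beta$, $0<\beta<1$ | $n^{-(1+\beta)/(d+\beta)}$ | $n^{\beta/(d+\beta)}$ |
| Nearly analytic | $t/\log^2t$ | $n^{-2/(d+1)}$ | $n^{1/(d+1)}$ |

The first row contains the kernel used in the experiments of [1]. In the second row one can take for $K$ the isotropic $\beta$-stable density, divided by its value at the origin. The third row gives a fixed completely regular kernel with the minimax exponent.

The endpoint $\omega(t)=t$ gives a space of analytic functions, which is not completely regular. Along this scale of kernels, the minimax exponent is thus reached just before complete regularity is lost.

## 6 Conclusions

For the kernels of Assumption 1, we have found the worst-case accuracy of the Tikhonov support estimator on smooth domains, up to logarithms. The choice of kernel moves the exponent over the whole range from the union of balls to the minimax optimum. By (3), every such gain requires a regularization parameter far below the range covered by the analysis of [1].

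The logarithmic factors are not optimized. The lower bound uses the singular part of $\rho^*$, and we do not claim it for distributions with bounded density. Other spectral filters, widths outside $[n^{-1/d},1]$, and kernels outside Assumption 1 are not treated.

## Supplementary material

We write $L=\log n$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, $w$ and $\omega$, and in Section C also on $r$ and $p$. They never depend on $n,\sigma,\lambda,\tau$ or the sample, and the same holds for the threshold in "for large $n$". The *spectrum* of $f$ is the support of $\hat f$, and $\|f\|_2$ is its $L^2(\mathbb R^d)$ norm.

### A. Auxiliary results

**Proof of Proposition 1.** By dilation we may take $\sigma=1$. Ingham's theorem [15] states the following. If $\vartheta>0$ is non-increasing and $\int^\infty\vartheta(t)\,dt/t<\infty$, then every interval supports a non-zero continuous function $g$ with $\hat g(t)=O(e^{-|t|\vartheta(|t|)})$. We may take $g$ real.

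Apply this with $\vartheta(t)=\sqrt d\,\omega(t)/t$, and let $f=g\otimes\dots\otimes g$. By (b), $\omega(|\xi|)\le\sqrt d\,\omega(\max_i|\xi_i|)$ for large $|\xi|$. So $\hat f(\xi)=O(e^{-\omega(|\xi|)})$, and $f\in\mathcal H$. The support of $f$ can be made arbitrarily small, and a translate of $f$ separates $z$ from $S$. A continuous kernel that separates all closed sets is completely regular by [1, Corollary 1]. ∎

**Lemma 1.** *There are $\alpha>0$ and $t_1\ge et_0$ such that, for $t\ge t_1$:*

*(i) $\nu(\Lambda t)\le\Lambda^{-\alpha}\nu(t)$ for all $\Lambda\ge1$, and $\int_{|\xi|>t}w\le C\nu(t)$;*

*(ii) $\nu(t)\le e^d\,\nu(t/e)\exp\big(-\omega(t)/(2\log t)\big)$;*

*(iii) $1\le\omega(t)\le t/2$. Moreover $\omega(t)=o(t/\log t)$ as $t\to\infty$.*

*Proof.* The function $u\mapsto\omega(e^u)$ is convex for $u\geq\log t_0$. If its slope never exceeded $d$, then $w$ would not be integrable. So the slope is eventually at least $d+\alpha$ for some $\alpha>0$. This gives the first part of (i). The second follows from $\int_{|\xi|>t}w\le C\int_t^\infty\nu(s)\,ds/s$.

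For large $t$, convexity gives
$$\omega(t)-\omega(t/e)\ge\frac{\omega(t)-\omega(t_0)}{\log(t/t_0)}\ge\frac{\omega(t)}{2\log t},$$
which is (ii). Finally, by (b) and (c),
$$\frac{\omega(t)}t\cdot\frac{\log t}2\le\int_{\sqrt t}^t\frac{\omega(s)}{s^2}\,ds\to0 .$$
Since $\omega(t)\to\infty$, (iii) follows. ∎

In particular, for large $n$ we have $n^{1/(d+1)}\le R_n\le n^{1/d}$, $m_n\ge cL$ and $\varepsilon_n\ge n^{-2/(d+1)}$.

We use two facts about the norm of $\mathcal H$. If a real $f\in L^2$ has spectrum in $\{|\xi|\le\Omega\}$, then by Plancherel's theorem
$$\|f\|^2\le\frac{C\,\Omega^d\,\|f\|_2^2}{\nu(\sigma\Omega)}. \tag{4}$$
Next, let $\mathcal D_R$ be the set of smooth real functions whose derivatives of order $j$, along any unit vectors, are bounded by $R^j$ for every $j\ge0$. Put $f_R(x)=\int_{|\xi|\le R}e^{i\xi\cdot x}\hat f(\xi)\,d\xi$. If $\|f\|\le1$ and $\sigma R\ge t_1$, then Cauchy–Schwarz and Lemma 1(i) give
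$$f_R\in\mathcal D_R,\qquad \sup|f-f_R|\le C_1\sqrt{\nu(\sigma R)}. \tag{5}$$

Let $Q_j$ be the Chebyshev polynomial of degree $j$. It satisfies $|Q_j|\le1$ on $[-1,1]$ and $|Q_j(t)|\le\max(1,2|t|)^j$ on $\mathbb R$. The identity $Q_j(1+2t)=\cosh(2j\operatorname{arsinh}\sqrt t)$ gives
$$Q_j(1+2t)\le e^{2j\sqrt t}\quad(t\ge0),\qquad Q_j(1+2t)\ge\tfrac12e^{j\sqrt t}\quad(0\le t\le1). \tag{6}$$
We also need three classical inequalities. A polynomial $P$ of degree at most $j$ with $|P|\le1$ on $[-1,1]$ satisfies $|P'|\le j^2$ there (Markov), and $|P|\le|Q_j|$ on the rest of the line (Chebyshev). A trigonometric polynomial of degree at most $j$ that is bounded by $1$ has derivative bounded by $j$ (Bernstein).

**Lemma 2.** *Let $u\in\mathcal D_R$, $k\ge1$ and $M\ge e^{-k}$.*

*(i) Suppose $|u|\le M$ on a segment of length at least $k/R$. Then the derivative of $u$ along the segment is bounded there by $CRkM$. At a point of the same line at distance $t\le k/R$ from the segment, $|u|\le CMe^{C\sqrt{Rkt}}$.*

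*(ii) If $|u|\le M$ on a sphere of radius at least $k/R$, then the tangential derivatives of $u$ are bounded there by $CRM$.*

*(iii) If $|u|\le M$ on a closed ball of radius at least $2k/R$, then $|\nabla u|\le CRkM$ on that ball.*

*Proof.* (i) It suffices to treat the segment $[-\ell,0]$ with $\ell=k/R$. Let $P$ be the Taylor polynomial of $u$ at $0$ of degree $j=\lceil e^2k\rceil\le9k$. For $i\ge j$ we have $k^i/i!\le(ek/i)^i\le e^{-k}$. Hence on $[-\ell,\ell]$,
$$|u-P|\le e^{-k},\qquad |u'-P'|\le Re^{-k}.$$
So $|P|\le2M$ on $[-\ell,0]$. Markov's inequality gives $|P'|\le4Mj^2/\ell$ there. Chebyshev's inequality and (6) give $|P(t)|\le2Me^{2j\sqrt{t/\ell}}$ for $t\ge0$. Both claims follow.

(ii) Let $h$ be the radius, and let $P$ be the Taylor polynomial at the center of degree $j=\lceil e^2Rh\rceil\le9Rh$. As before, $|u-P|\le e^{-k}$ and $|\nabla u-\nabla P|\le Re^{-k}$ on the sphere. On each great circle, $P$ is a trigonometric polynomial of degree at most $j$ bounded by $2M$. By Bernstein's inequality its derivative in arc length is at most $2Mj/h\le18RM$.

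(iii) Each point of the ball lies on the boundary of a ball of half the radius contained in it. Apply (i) to a radius of the smaller ball and (ii) to its boundary. ∎

We now construct test functions for (2). Let $\operatorname{sinc}t=(\sin t)/t$. For an integer $N\ge1$ and $\Omega>0$, define
$$W_{N,\Omega}(x)=\prod_{i=1}^d\operatorname{sinc}\Big(\frac{\Omega\,x^{(i)}}{N\sqrt d}\Big)^N,$$
where the $x^{(i)}$ are the coordinates of $x$. Its spectrum lies in $\{|\xi|\le\Omega\}$, and
$$W_{N,\Omega}(0)=1,\qquad |W_{N,\Omega}(x)|\le\min\Big\{1,\Big(\frac{Nd}{\Omega|x|}\Big)^N\Big\},\qquad \|W_{N,\Omega}\|_2^2\le C\Big(\frac N\Omega\Big)^d. \tag{7}$$

**Lemma 3.** *Let $j\ge1$ be an integer, $\Omega>0$, $\ell=8d(d+2)j/\Omega$ and $y\in\mathbb R^d$. Let*
$$s(x)=b+\theta\cdot(x-y)-\kappa|x-y|^2,\qquad 0\le b\le\ell,\quad|\theta|\le1,\quad0\le\kappa\le1/\ell .$$
*There is a real function $G$ with spectrum in $\{|\xi|\le\Omega\}$ such that*
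$$G(y)\ge\tfrac12e^{j\sqrt{b/\ell}},\qquad |G(x)|\le e^{2j\sqrt{\max(s(x),0)/\ell}}\ \text{ for all }x,\qquad \|G\|_2^2\le C^j\Omega^{-d}.$$

*Proof.* Take $G(x)=Q_j(1+2s(x)/\ell)\,W_{(d+2)j,\Omega}(x-y)$. Multiplying by a polynomial does not enlarge the spectrum. The bound at $y$ follows from (6). Put $t=|x-y|/\ell$.

If $t\le1/2$, then $-\ell\le s(x)\le3\ell/2$. By (6) the pointwise bound holds, and $|G(x)|\le e^{3j}$.

If $t\ge1/2$, then $|1+2s(x)/\ell|\le3+2t+2t^2\le18t^2$. By (7),
$$|G(x)|\le(36t^2)^j(8t)^{-(d+2)j}\le(8t)^{-dj}\le1 .$$
Integrating the two estimates gives $\|G\|_2^2\le Ce^{6j}\ell^d\le C^j\Omega^{-d}$. ∎

### B. Proof of Theorem 1

For large $n$, the following events hold together with probability at least $1-n^{-2}$.

- **(E1)** At least $n/4$ sample points equal $e_1$.
- **(E2)** Every point of $J$ is within distance $15L/n$ of a sample point in $J$.
- **(E3)** For every $h\in[n^{-3/4},1]$, the set $\{1-h\le|x|\le1\}\setminus J$ contains at most $2dnh$ sample points.

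Indeed, (E1) follows from Hoeffding's inequality. For (E2), divide $J$ into pieces of length between $12L/n$ and $15L/n$. Each is empty with probability at most $n^{-4}$. The set in (E3) has mass at most $dh/3$, so it contains more than $dnh$ points with probability at most $(e/3)^{dnh}$. A union bound over dyadic $h$ gives (E3).

Fix a sample satisfying (E1)–(E3), and admissible $\sigma,\lambda,\tau$. Put
$$\varepsilon=L^{-6}(nm^{d-1})^{-1/d}\le L^{-6}n^{-1/d},$$
and suppose for a contradiction that $d_H(X_n,B)\le\varepsilon$. Then
$$\text{every closed ball of radius $\varepsilon$ centered in $B$ contains a point where }v\le\tau. \tag{8}$$
Also, the point $z=(1+2\varepsilon)e_1$ is not in $X_n$. Hence $\tau<1$, and by (2) there is $f^*\in\mathcal H$ with
$$E(f^*)\le1,\qquad f^*(z)>\sqrt\tau,\qquad |f^*|\le\sqrt\tau\ \text{ on }X_n. \tag{9}$$

**Step 1: two lower bounds on the offset.** Let $t_*\ge1$ be a constant and $f_y=W_{1,t_*/\sigma}(\cdot-y)$. By (7), the average of $\frac1n\sum_if_y(x_i)^2$ over $y\in B$ is at most $Ct_*^{-d}$. By (4), some $y\in B$ therefore has
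$$E(f_y)\le\frac C{\nu(t_*)}+\frac C{t_*^d\,\lambda}.$$
Fix $t_*$ large and then $\lambda_0$ small, so that the right side is at most $1/(400\lambda)$ for all $\lambda\le\lambda_0$. Since $\varepsilon/\sigma\le L^{-6}$, for large $n$ we have $f_y\ge1/2$ within distance $\varepsilon$ of $y$. By (2) and (8),
$$\tau\ge100\lambda. \tag{10}$$

Next, consider the real trigonometric polynomials with period cell $\Pi=[-d^{-1/2},d^{-1/2}]^d\subset B$ and degree at most $\lceil n^{1/d}\rceil$ in each variable. They form a space of dimension at least $2n$. The subspace that vanishes on the sample has dimension at least $n$. Let $(g_i)$ be an orthonormal basis of this subspace for the uniform probability on $\Pi$.

Let $y\in\Pi$ maximize $\Delta=\sum_ig_i^2$, so that $\Delta(y)\ge n$. The function $g=\sum_ig_i(y)g_i/\Delta(y)$ satisfies $g(y)=1=\max|g|$, and its mean square on $\Pi$ is at most $1/n$. By Bernstein's inequality, $g\ge1/2$ within distance $\varepsilon$ of $y$.

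Put $f=g\,W_{1,1}$. This function vanishes on the sample. It is at least $1/4$ within distance $\varepsilon$ of $y$, because $W_{1,1}\ge1/2$ on $2B$. The periodization of $W_{1,1}^2$ is bounded, so $\|f\|_2^2\le C/n$. The spectrum of $f$ lies in $\{|\xi|\le C_2n^{1/d}\}$ for a constant $C_2\ge t_1$. By (4), (2) and (8),
$$\tau\ge c\,\nu(C_2\sigma n^{1/d}). \tag{11}$$

Fix $\eta\in(0,1]$ with $C_1\sqrt\eta\le1/10$. Let $R$ be the least number such that $\sigma R\ge t_1$ and $\nu(\sigma R)\le\eta\tau$. Define
$$k=\omega(\sigma R),\qquad q=\sqrt{Rk\varepsilon}.$$
Inequality (11) and Lemma 1(i) bound $R$. Together with Lemma 1(iii) and $d\geq2$, this gives
$$R\le Cn^{1/d},\qquad 1\le k\le R/2,\qquad e^{-k}\le\tau,\qquad Rk=o(n/L). \tag{12}$$

**Step 2: the atom forces $q\ge c$.** Let $u=f^*_R$, so that $|f^*-u|\le\sqrt\tau/10$ by (5). Let $D=(1+2\varepsilon)B$ and $M=\max\{\sqrt\tau,\max_D|u|\}\ge e^{-k}$. By Lemma 2(iii), $|\nabla u|\le CRkM$ on $D$.

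Suppose $q$ is below a sufficiently small constant. Then $u$ changes by at most $M/10$ between points of $D$ at distance at most $3\varepsilon$. Every point of $D$ is within $3\varepsilon$ of $X_n$, and $X_n\subset D$. So (9) gives $M\le1.1\sqrt\tau+M/10$, and therefore $M\le2\sqrt\tau$.

By (E1) and (10), $|f^*(e_1)|\le2\sqrt\lambda\le\sqrt\tau/5$. Hence
$$f^*(z)\le\frac{\sqrt\tau}5+\frac{2\sqrt\tau}{10}+\frac M{10}<\sqrt\tau,$$
contrary to (9). Thus $q\ge c$. Since $R\varepsilon\le CL^{-6}$, for large $n$ we obtain
$$c\le q\le\sqrt k,\qquad k\ge cL^6. \tag{13}$$

In particular $\sigma R>t_1$, so minimality gives $\nu(\sigma R)=\eta\tau\ge\eta\lambda$. By Lemma 1(i), $\log(\sigma R)\le C\log(1/\lambda)$. Consequently
$$k=d\log(\sigma R)-\log\nu(\sigma R)\le C\log(1/\lambda). \tag{14}$$
Also $\log(e\sigma R)\le L$, so Lemma 1(ii) gives
$$\nu(e\sigma R)\le C\tau e^{-k/(2L)},\qquad \nu(\sigma R/e)\ge c\,\tau e^{k/(2L)}. \tag{15}$$

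**Step 3: the segment bounds $\tau/\lambda$ from above.** Now let $u=f^*_{eR}$. By (5) and (15),
$$|f^*-u|\le\delta:=C\sqrt\tau\,e^{-k/(4L)}.$$
We take $C\ge1$ here, so that $\delta\ge e^{-k}$ by (12). Let $M=\max\{\delta,\max_J|u|\}$. At each sample point, $|u|\le\sqrt{n\lambda}+\delta$. By (E2) and Lemma 2(i),
$$M\le\sqrt{n\lambda}+\delta+C\,\frac{RkL}n\,M .$$
By (12), this gives $M\le2(\sqrt{n\lambda}+\delta)$ for large $n$.

The point $z$ lies on the line through $J$, at distance $2\varepsilon\le k/(eR)$ from $J$. The second part of Lemma 2(i) yields
$$\sqrt\tau<f^*(z)\le Ce^{Cq}\big(\sqrt{n\lambda}+\delta\big).$$
By (13), $Cq-k/(4L)\to-\infty$, so the term containing $\delta$ is at most $\sqrt\tau/2$. Therefore
$$\tau\le Cn\,e^{Cq}\lambda. \tag{16}$$

**Step 4: thin boundary cells cannot be empty.** Put
$$\Omega=\frac R{2e},\qquad j=\lfloor k/L^2\rfloor,\qquad \ell=\frac{8d(d+2)j}\Omega,\qquad b=L^6\varepsilon .$$
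By (12) and (13), $b\le n^{-1/d}\le C/R\le\ell$ for large $n$. Define also
$$\gamma=j\sqrt{b/\ell}\asymp L^2q,\qquad N=\lceil3\gamma\rceil,\qquad a=\frac{edN}\Omega\asymp\frac{L^2q}R=\frac{L^2\varepsilon k}q .$$
Since $cn^{-1/d}\le q/R\le\sqrt\varepsilon$, we have $\varepsilon\le a=o(1)$. For a unit vector $\theta$, let
$$Z_\theta=\{x\in B:\ |x|\ge1-2b,\ |x-\theta|\le2a\}.$$
We claim that every $Z_\theta$ contains a sample point.

Suppose $Z_\theta$ contains none, and let $y$ be any point with $|y-\theta|\le\varepsilon$. Take $G$ from Lemma 3 with $s(x)=b+\theta\cdot(x-y)$, and set $f=G\,W_{N,\Omega}(\cdot-y)$. Then $f(y)\ge e^\gamma/2$. The spectrum of $f$ lies in $\{|\xi|\le R/e\}$. By (4), (15) and (10), for large $n$,
$$\|f\|^2\le\frac{C^je^{-k/(2L)}}\tau\le\frac1\tau\le\frac1\lambda .$$

We now bound $f$ at a point $x\in B$. There $s(x)\le b+\varepsilon\le2b$, so $|G(x)|\le e^{3\gamma}$.

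- If $|x-y|\ge a$, then (7) gives $|f(x)|\le e^{3\gamma-N}\le1$.
- If $s(x)\le0$, then $|f(x)|\le|G(x)|\le1$.
- Otherwise $|x-\theta|\le a+\varepsilon\le2a$ and $\theta\cdot x>\theta\cdot y-b\ge1-2b$, so $x\in Z_\theta$.

Hence $|f|\le1$ on the sample, and $E(f)\le2/\lambda$. By (2),
$$v(y)\ge\lambda e^{2\gamma}/8>\tau .$$
The last inequality holds for large $n$ by (16), because $\gamma\ge cL^2q$ and $q\ge c$. Since $y$ was any point within $\varepsilon$ of $\theta$, this contradicts (8). The claim follows.

**Step 5: counting the cells.** Choose at least $ca^{1-d}$ unit vectors $\theta$ with $\theta\cdot e_1\le0$ and mutual distances greater than $4a$. Their cells $Z_\theta$ are disjoint and do not meet $J$. Since $2b\ge\varepsilon_n\ge n^{-2/3}$, (E3) applies with $h=2b$. With Step 4 it gives $a^{1-d}\le Cnb$. Using $n\varepsilon^d=L^{-6d}m^{1-d}$, we obtain
$$1\le CnL^6\varepsilon\Big(\frac{L^2\varepsilon k}q\Big)^{d-1}=C\Big(\frac k{L^4qm}\Big)^{d-1},$$
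that is,
$$\frac k{qm}\ge cL^4. \tag{17}$$

If $m=\log(1/\lambda)$, then (17) contradicts (13) and (14) for large $n$.

If $m=m_n$, then (17) and (13) give $k>m_n$, so $\sigma R>R_n$. By Assumption 1(b), $k/m_n\le\sigma R/R_n\le R/R_n$. In this case $\varepsilon=L^{-6}/(R_nm_n)$, so
$$q^2=L^{-6}\,\frac R{R_n}\,\frac k{m_n}\ge L^{-6}\Big(\frac k{m_n}\Big)^2 .$$
Thus $k/(qm)\le L^3$, which again contradicts (17) for large $n$. ∎

### C. Proof of Theorem 2

Put $R=R_n/L$ and $k=\omega(R)$, so that $n\lambda=\nu(R)$ and $\tau=L\nu(R)$. By (1), Assumption 1(b) and Lemma 1(iii),
$$R^dk\le n/L^2,\qquad \frac1{Rk}\le L^2\varepsilon_n,\qquad k/R\to0. \tag{18}$$
To show that a point $z$ lies outside $X_n$, it suffices to find $f\in\mathcal H$ with
$$f(z)=1,\qquad \max_i|f(x_i)|\le1/n,\qquad \|f\|^2\le1/(2\tau). \tag{19}$$
Indeed, such an $f$ has $\tau E(f)\le1/2+L/n<1$, and (2) gives $v(z)>\tau$.

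**Proof of (i).** By (2), $v(x_i)\le n\lambda\le\tau$. So $X_n$ contains the sample.

Let $a=(d+2)/\alpha$, $\Omega=R/L^a$, $N=\lceil L\rceil$ and $f=W_{N,\Omega}(\cdot-z)$. By (4), (7) and Lemma 1(i), for large $n$,
$$\|f\|^2\le\frac{CL^d}{\nu(\Omega)}\le\frac C{L^2\nu(R)}\le\frac1{2\tau}.$$
By (7), $|f(x)|\le1/n$ when $|x-z|\ge edN/\Omega$. Hence (19) shows that, for large $n$,
$$\min_i|z-x_i|\ge L^{a+2}/R\quad\Longrightarrow\quad z\notin X_n. \tag{20}$$
This proves the first claim for any $A\ge a+3$. Consistency follows because the sample converges almost surely to a compact support in the Hausdorff distance.

**Proof of (ii): the support is accepted.** Write $S=X_\rho$. For a point $o$, a unit vector $\theta_0$ and a small constant $\eta>0$, consider the cell
$$\Big\{o+t\theta:\ |\theta|=1,\ \ \angle(\theta,\theta_0)\le\frac\eta{rR},\ \ \frac r2-\frac\eta{Rk}\le t\le\frac r2\Big\}.$$
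Its volume is at least $c/(R^dk)$. By (18), every cell contained in $S$ has $\rho$-mass at least $cL^2/n$.

Each cell is the intersection of a spherical shell and a circular cone. So the cells form a class whose VC dimension is at most some $V=V(d)$. The $\epsilon$-net theorem [16] states that, for $n\ge\max(V,8/\epsilon)$, the sample misses some member of mass greater than $\epsilon$ with probability at most $2(2en/V)^V2^{-\epsilon n/2}$. Thus, for large $n$, with probability at least $1-n^{-2}$ the sample lies in $S$ and meets every cell contained in $S$. We work on this event.

Let $E(f)\le1$, $u=f_R$ and $M=\max_S|u|$. Since $|f(x_i)|\le\sqrt{n\lambda}$, (5) gives $|u(x_i)|\le C\sqrt{\nu(R)}$ for all $i$. We claim that $M\le C\sqrt{\nu(R)}$.

If $M\le e^{-k}$, the claim is clear. Otherwise, let $x\in S$ attain $M$. By Definition 1, $x=o+\frac r2\theta_0$ lies on the boundary of a ball with center $o$ and radius $r/2$ contained in $S$. Any point of the corresponding cell can be reached from $x$ in two moves: an arc of length at most $\eta/R$ on the boundary sphere, and then a radial segment of length at most $\eta/(Rk)$. By Lemma 2(ii) and (i), $u$ changes along this path by at most $C\eta M$. This is at most $M/2$ once $\eta$ is fixed small enough. The cell contains a sample point, so the claim follows.

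By (5) again, $|f|\le C\sqrt{\nu(R)}$ on $S$. Hence $v\le C\nu(R)\le\tau$ on $S$ for large $n$, that is, $S\subset X_n$.

**Proof of (ii): nearby outside points are rejected.** If $k\le L^4$, then (20) already places $X_n$ within distance $L^{a+6}/(Rk)$ of $S$. Suppose $k>L^4$, and put
$$\Omega=R/e,\qquad j=\lfloor k/L^2\rfloor,\qquad \ell=\frac{8d(d+2)j}\Omega,\qquad b=\ell\Big(\frac{2L}j\Big)^2\le\frac{CL^4}{Rk}.$$
For large $n$ we have $b\le\ell\le2r$.

Let $z$ be a point with $\delta=\operatorname{dist}(z,S)\ge2b$. If $\delta\ge r$, then $z\notin X_n$ by (20). Otherwise, Definition 1 gives a unit vector $\theta$ such that the open ball with center $o=z+(r-\delta)\theta$ and radius $r$ does not meet $S$. For $x\in S$ we then have
$$0\ge\frac{r^2-|x-o|^2}{2r}=\delta\Big(1-\frac\delta{2r}\Big)+\Big(1-\frac\delta r\Big)\theta\cdot(x-z)-\frac{|x-z|^2}{2r}.$$
The constant term on the right is at least $b$. Replacing it by $b$ gives a function $s$ as in Lemma 3, with $y=z$ and $s\le0$ on $S$.

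The resulting $G$ satisfies $|G|\le1$ on $S$ and $G(z)\ge n^2/2\ge n$. By (4) and Lemma 1(ii), for large $n$,
$$\|G\|^2\le\frac{C^je^{-k/(2L)}}{\nu(R)}\le\frac{e^{-L^3/4}}{\nu(R)}\le\frac1{2\tau}.$$
So $f=G/G(z)$ satisfies (19), and $z\notin X_n$.

In both cases $X_n$ lies within distance $L^{a+6}/(Rk)$ of $S$. By (18), the theorem holds with $A=a+8$. ∎
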